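# A Short Proof of the Limiting Risks of Transfer Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer ridge regression estimates the coefficients of a target model by a weighted sum of ridge estimates from related studies. Zhang and Li (2023) found the limits of the optimal weights and risks when the dimension and the sample sizes grow proportionally. The difficult terms are two traces that mix the resolvents of different studies, and existing derivations evaluate them through a deterministic equivalent or an anisotropic local law. This paper shows that the leave-one-out formula alone gives two linear equations for these two traces. Solving the equations yields the estimation and prediction theorems together, for arbitrary aspect ratios and penalties. The proof imports no result from random matrix theory and needs only two moments of the design entries. It also corrects some printed formulas.

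## 1 Introduction

A small study can often be improved by borrowing from studies of related outcomes. Polygenic prediction is a typical case, since many variants have small effects and these effects are correlated across traits. For this situation Zhang and Li (2023) proposed to fit a ridge regression in each study and to combine the fits linearly. Their main result, Theorem 2 of that paper, gives the limiting optimal weights and estimation risk. Their Theorem 4 is its counterpart for prediction. We give a short proof of both.

The data follow the linear models
$$Y_k=X_k\beta_k+\epsilon_k,\qquad k=1,\dots,K,$$
where $X_k$ is $n_k\times p$. Study $K$ is the target, and the others are sources.

**Assumption 1 (Correlated random coefficients).** The designs $X_1,\dots,X_K$, the errors $\epsilon_1,\dots,\epsilon_K$ and the collection $(\beta_1,\dots,\beta_K)$ are mutually independent. Errors and coefficients are centered, $\operatorname{Var}(\epsilon_k)=\sigma_k^2I_{n_k}$ with $\sigma_k>0$, and
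$$\operatorname{Cov}(\sqrt p\,\beta_k,\sqrt p\,\beta_l)=c_{kl}I_p,\qquad c_{kl}:=\rho_{kl}\alpha_k\alpha_l\sigma_k\sigma_l,\qquad \rho_{kk}=1.$$

**Assumption 2 (Independent coordinates).** The vectors $\sqrt p\,(\beta_{1j},\dots,\beta_{Kj})$, $j\le p$, are independent. Either they are the first $p$ terms of one i.i.d. sequence, or they have uniformly bounded moments of order $4+\eta$ for some $\eta>0$.

Independent coordinates are the usual convention for this model (Dobriban and Sheng, 2020; Zhang, Auddy and Li, 2025). Zhang and Li (2023) display only the first two moments of the coefficients, but almost sure limits require more. For example, multiply Gaussian coefficients by a common independent factor equal to $0$ or $\sqrt2$ with equal probability. The two moments are unchanged, yet the signal vanishes half of the time. Under the displayed moment conditions alone, we prove the theorems for the risks averaged over the coefficients.

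Dobriban and Wager (2018) obtained the limiting prediction risk of one ridge estimator from a trace formula of Ledoit and Péché (2011). Dobriban and Sheng (2020) treated weighted sums with a common coefficient vector. They replace each resolvent by a deterministic equivalent of the kind given by Rubio and Mestre (2011), which is defined through a fixed-point equation. The mixed terms then become integrals against the population spectrum. Zhang and Li (2023) express these terms through sample quantities in three separate cases, using the fixed-point equation, asymptotic freeness, and the local law of Knowles and Yin (2017). The last case assumes moments of all orders. Ramchandran and Mukherjee (2026) and Lecoiu, Mukherjee and Sur (2026) also handle products of independent resolvents by deterministic equivalents. This is the shortest earlier route we know, and its main work lies in the imported theorem. Stark and Dörnemann (2026) give a recent proof of that theorem, in almost sure form under eight moments.

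Put $\hat\Sigma_k=X_k^TX_k/n_k$, $G_k=(\hat\Sigma_k+\lambda_kI_p)^{-1}$ with fixed $\lambda_k>0$, and $\tau(\cdot)=\operatorname{Tr}(\cdot)/p$. With $\Sigma$ the population covariance, the mixed terms are
$$E_{kl}=\tau(G_kG_l),\qquad P_{kl}=\tau(\Sigma G_kG_l),\qquad k\ne l.$$
We determine the two at once. Leaving out an observation of study $k$ gives one linear equation for the pair $(E_{kl},P_{kl})$, and leaving out an observation of study $l$ gives another. The coefficients are already sample quantities, so there is no fixed-point equation to analyze and no population integral to eliminate.

## 2 Estimation with weighted ridge estimates

### 2.1 Weights in finite samples

The ridge estimate of study $k$ is
$$\hat\beta_k=G_kX_k^TY_k/n_k=Q_k\beta_k+G_kX_k^T\epsilon_k/n_k,\qquad Q_k:=G_k\hat\Sigma_k=I_p-\lambda_kG_k.$$

**Definition 1 (Estimation risk).** For $W\in\mathbb R^K$, let $M_K(W)=\mathbb E_\epsilon\|\sum_kW_k\hat\beta_k-\beta_K\|^2$, with the designs and coefficients held fixed.

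Given the designs, the noise terms are independent and centered, with covariances $\sigma_k^2G_k\hat\Sigma_kG_k/n_k$. Hence
$$M_K(W)=\|\beta_K\|^2-2W^TV+W^T(A+R)W,\tag{1}$$
where $R$ is diagonal and
$$V_k=\beta_k^TQ_k\beta_K,\qquad A_{kl}=\beta_k^TQ_kQ_l\beta_l,\qquad R_{kk}=\sigma_k^2\frac p{n_k}\,\tau(G_k-\lambda_kG_k^2).$$
When $A+R$ is positive definite, the minimizer is $W_E^*=(A+R)^{-1}V$.

### 2.2 Random matrix setting

**Assumption 3 (Designs).**

1. $X_k=Z_k\Sigma^{1/2}$, where $Z_k$ is the upper left $n_k\times p$ block of an infinite array of i.i.d. variables with mean $0$ and variance $1$.
2. $p/n_k\to\gamma_k\in(0,\infty)$ as $p\to\infty$.
3. $\Sigma$ is deterministic, its eigenvalues lie in a fixed interval $[a,b]\subset(0,\infty)$, and its spectral distribution converges weakly to a law $H$.

The spectral distribution of $\hat\Sigma_k$ then converges weakly, almost surely, to a nonrandom law $\nu_k$. This is the Marchenko–Pastur theorem (Silverstein, 1995), which defines the constants in the results. Section S.5 shows that it too follows in a few lines from Lemma 1 below.

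The matrix $X_kX_k^T/n_k$ has the same nonzero eigenvalues as $\hat\Sigma_k$, so its limiting law is $\underline\nu_k=(1-\gamma_k)\delta_0+\gamma_k\nu_k$. For $z<0$ define
$$m_k(z)=\int\frac{d\nu_k(t)}{t-z},\qquad v_k(z)=\int\frac{d\underline\nu_k(t)}{t-z}.$$
Both functions and their derivatives are positive. When the argument is omitted, it is $z=-\lambda_k$. We have
$$\tau(G_k)\to m_k,\qquad \tau(G_k^2)\to m_k',\tag{2}$$
$$\lambda_kv_k=1-\gamma_k(1-\lambda_km_k),\qquad \lambda_k^2v_k'=1-\gamma_k+\gamma_k\lambda_k^2m_k'.\tag{3}$$
Here and below, limits of random quantities hold almost surely. The sample version $\hat v_k$ of $v_k$ is defined by
$$\lambda_k\hat v_k=1-\frac1{n_k}\operatorname{Tr}Q_k=1-\frac p{n_k}\{1-\lambda_k\tau(G_k)\},$$
so that $\hat v_k\to v_k$. A sequence of random matrices is called *bounded* if its operator norms are at most a nonrandom constant.

### 2.3 Limits as $p,n\to\infty$

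The next lemma is the only property of the resolvents that has to be established.

**Lemma 1.** *Under Assumption 3, if $T$ is bounded and independent of $X_k$, then*
$$\tau(TG_k)+\hat v_k\,\tau(\Sigma TG_k)-\tau(T)/\lambda_k\to0.$$

It gives the mixed terms as follows.

**Lemma 2.** *Under Assumptions 1 and 3, for $k\neq l$ we have $E_{kl}\to\mathcal E_{kl}$ and $P_{kl}\to\mathcal P_{kl}$, where*
$$\mathcal E_{kl}=\frac{m_l}{\lambda_k}-v_k\mathcal P_{kl},\qquad
\mathcal P_{kl}=\begin{cases}\dfrac{\lambda_lm_l-\lambda_km_k}{\lambda_k\lambda_l(v_k-v_l)},&v_k\ne v_l,\\[3mm]\dfrac{m_l-\lambda_lm_l'}{\lambda_k\lambda_lv_l'},&v_k=v_l.\end{cases}\tag{4}$$
*In particular:*

1. *If the two studies share $\gamma$ and $\lambda$, and hence $m$ and $m'$, then*
$$\mathcal E_{kl}=\frac{(1-\gamma)m'+2\gamma\lambda mm'-\gamma m^2}{1-\gamma+\gamma\lambda^2m'},\qquad \mathcal P_{kl}=\frac{m-\lambda m'}{1-\gamma+\gamma\lambda^2m'}.$$
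2. *If $\Sigma=I_p$, then $\mathcal E_{kl}=\mathcal P_{kl}=m_km_l$.*
3. *If $v_k\ne v_l$, then*
$$\mathcal E_{kl}=\frac{\lambda_km_kv_k-\lambda_lm_lv_l}{\lambda_k\lambda_l(v_k-v_l)}.$$

The idea of the proof is to take $T=G_l$ in Lemma 1 and then exchange the two studies. This gives
$$E_{kl}+v_kP_{kl}\to\frac{m_l}{\lambda_k},\qquad E_{kl}+v_lP_{kl}\to\frac{m_k}{\lambda_l}.\tag{5}$$
Formula (4) solves this system, and the singular case follows by perturbing a penalty.

Cases 1 and 2 agree with Lemmas 1 and 2 of Zhang and Li (2023). Their third case, once simplified, has $m_k,m_l$ wherever ours has $v_k,v_l$, and this needs correction. For $\Sigma=I_p$, equal penalties $\lambda$ and $\gamma_k\ne\gamma_l$, their expression for $\mathcal E_{kl}$ equals $(m_k+m_l)/\lambda$, whereas $E_{kl}\le\tau(G_k)/\lambda\to m_k/\lambda$.

We can now state the main theorem. The original hypothesis of $8+\epsilon$ moments on the designs is not needed.

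**Theorem 1 (Limiting estimation weights and risk).** *Under Assumptions 1–3, $V\to\mathcal V$, $A\to\mathcal A$ and $R\to\mathcal R$, where $\mathcal R$ is diagonal and*
$$\begin{aligned}
\mathcal V_k&=c_{kK}(1-\lambda_km_k),\\
\mathcal A_{kk}&=c_{kk}(1-2\lambda_km_k+\lambda_k^2m_k'),\\
\mathcal A_{kl}&=c_{kl}(1-\lambda_km_k-\lambda_lm_l+\lambda_k\lambda_l\mathcal E_{kl}),\qquad k\ne l,\\
\mathcal R_{kk}&=\sigma_k^2\gamma_k(m_k-\lambda_km_k').
\end{aligned}$$
*The matrix $\mathcal A+\mathcal R$ is positive definite, and $W_E^*\to\mathcal W_E^*:=(\mathcal A+\mathcal R)^{-1}\mathcal V$. Both $M_K(W_E^*)$ and $M_K(\mathcal W_E^*)$ converge to*
$$\alpha_K^2\sigma_K^2-\mathcal V^T(\mathcal A+\mathcal R)^{-1}\mathcal V.$$
*Without Assumption 2, the same holds when $V$, $A$ and $M_K(W)$ are first averaged over the coefficients.*

## 3 Weights chosen for prediction

**Definition 2 (Prediction risk).** For a new observation $(x_0,y_0)$ from the target model, let $r(W)=\mathbb E(y_0-x_0^T\sum_kW_k\hat\beta_k)^2$, with the training designs and the coefficients held fixed.

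The calculation behind (1) gives
$$r(W)=\sigma_K^2+\beta_K^T\Sigma\beta_K-2W^TD+W^T(C+F)W,\tag{6}$$
where $F$ is diagonal and
$$D_k=\beta_k^TQ_k\Sigma\beta_K,\qquad C_{kl}=\beta_k^TQ_k\Sigma Q_l\beta_l,\qquad F_{kk}=\sigma_k^2\frac p{n_k}\,\tau\{\Sigma(G_k-\lambda_kG_k^2)\}.$$
The noise contribution is counted in $F$ only. When $C+F$ is positive definite, the minimizer is $W_P^*=(C+F)^{-1}D$. Define
$$\theta_k=\frac1{\gamma_k}\Big(\frac1{\lambda_kv_k}-1\Big),\qquad \kappa_k=\frac{v_k-\lambda_kv_k'}{\gamma_k(\lambda_kv_k)^2}.$$

**Theorem 2 (Limiting prediction weights and risk).** *Suppose that Assumptions 1–3 hold and that $\Sigma$ has unit diagonal. Then $D\to\mathcal D$, $C\to\mathcal C$ and $F\to\mathcal F$, where $\mathcal F$ is diagonal and*
$$\begin{aligned}
\mathcal D_k&=c_{kK}(1-\lambda_k\theta_k),\\
\mathcal C_{kk}&=c_{kk}(1-2\lambda_k\theta_k+\lambda_k^2\kappa_k),\\
\mathcal C_{kl}&=c_{kl}(1-\lambda_k\theta_k-\lambda_l\theta_l+\lambda_k\lambda_l\mathcal P_{kl}),\qquad k\ne l,\\
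\mathcal F_{kk}&=\sigma_k^2\gamma_k(\theta_k-\lambda_k\kappa_k).
\end{aligned}$$
*The matrix $\mathcal C+\mathcal F$ is positive definite, and $W_P^*\to\mathcal W_P^*:=(\mathcal C+\mathcal F)^{-1}\mathcal D$. Both $r(W_P^*)$ and $r(\mathcal W_P^*)$ converge to*
$$\sigma_K^2+\alpha_K^2\sigma_K^2-\mathcal D^T(\mathcal C+\mathcal F)^{-1}\mathcal D.$$
*Without Assumption 2, the same holds when $D$, $C$ and $r(W)$ are first averaged over the coefficients.*

Theorem 4 of Zhang and Li (2023) keeps the term $-1$ of $\theta_k$ in $\mathcal F$ but omits it in $\mathcal D$ and $\mathcal C$. The term is needed. Since $v_K\le1/\lambda_K$, omitting it would give the nonnegative quantity $\tau(Q_K\Sigma)$ a negative limit whenever $\lambda_K>\gamma_K$.

## 4 Discussion

Two features keep the proof short. First, the estimation trace and the prediction trace together satisfy the closed system (5). Second, the risks involve only normalized traces, so the leave-one-out errors may be summed in absolute value. We need neither cancellation between observations nor concentration of the individual leverages. Deterministic equivalents and local laws say much more, for instance about single entries of the resolvent, but these theorems do not use that information.

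Several ingredients are classical. The expression in Lemma 1 is the remainder term in the method of Silverstein (1995). It also underlies Ledoit and Péché (2011) and Rubio and Mestre (2011), and it appears in equation (2.10) of Stark and Dörnemann (2026). The last authors also treat two resolvents of the *same* sample, by a divided difference and its continuous extension. Yaskov (2016) gave a short proof of the isotropic Marchenko–Pastur theorem from a law of large numbers for quadratic forms. The expansion (1) follows Dobriban and Sheng (2020), and the differentiation in Section S.4 follows Dobriban and Wager (2018). In Lemma S1, obtaining higher moments from the Efron–Stein inequality is in the spirit of Boucheron et al. (2005), and truncation is the usual device in strong laws for weighted sums (see Choi and Sung, 1987). The contribution here is the reduction to (5) and the resulting elementary proof.

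## Supplementary material: proofs

### S.1 Bilinear forms

One law of large numbers serves for both the designs and the coefficients. We use the Efron–Stein inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $f,f_1,\dots,f_p$ are square integrable functions of independent variables $\zeta_1,\dots,\zeta_p$, and $f_j$ does not depend on $\zeta_j$, then $\operatorname{Var}f\le\mathbb E\sum_j(f-f_j)^2$.

**Lemma S1.** *Let $\zeta_{ij}=(u_{ij},w_{ij})$, $i,j\ge1$, be i.i.d. centered, square integrable pairs with $\mathbb E\,u_{ij}w_{ij}=c$. Put $u_i=(u_{ij})_{j\le p}$ and $w_i=(w_{ij})_{j\le p}$. Suppose that $n=1$ or $p/n\to\gamma\in(0,\infty)$. For each $p$ and $i\le n$, let $T_i$ be a $p\times p$ matrix independent of $(u_i,w_i)$, bounded uniformly in $i$ and $p$. Then*
$$\frac1{np}\sum_{i=1}^n\big|u_i^TT_iw_i-c\operatorname{Tr}T_i\big|\to0.$$
*For $n=1$, the independent pairs may instead have laws depending on $j$ and $p$, provided their moments of order $4+\eta$ are uniformly bounded.*

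*Proof.* We may assume $\|T_i\|\le1$.

First consider one row of independent pairs with $\|\zeta_j\|\le L$, not necessarily centered, and a fixed matrix $T$. Let $g=u^TTw-\mathbb E\,u^TTw$. Replacing $\zeta_j$ by $0$ changes $g$ to $g-d_j$, where
$$d_j=u_j(Tw)_j+w_j(T^Tu)_j-T_{jj}u_jw_j.$$
Each of the three terms, as a vector indexed by $j$, has norm at most $L^2\sqrt p$. Thus $\sum_jd_j^2\le s:=9L^4p$. The Efron–Stein inequality, applied to $g$ and then to $g^2$, gives
$$\mathbb Eg^2\le s,\qquad \operatorname{Var}(g^2)\le\mathbb E\sum_jd_j^2(2g-d_j)^2\le s\,(8\,\mathbb Eg^2+2s)\le10s^2.$$
Therefore $\mathbb Eg^4\le11s^2$.

In general, fix $L,\delta>0$ and put
$$(\bar u_{ij},\bar w_{ij})=\zeta_{ij}\mathbf 1\{\|\zeta_{ij}\|\le L\},\qquad \phi_{ij}=\delta\|\zeta_{ij}\|^2+\delta^{-1}\|\zeta_{ij}\|^2\mathbf 1\{\|\zeta_{ij}\|>L\}.$$
By the inequality $xy\le\delta x^2+\delta^{-1}y^2$,
$$|u_i^TT_iw_i-\bar u_i^TT_i\bar w_i|\le\|w_i\|\|u_i-\bar u_i\|+\|u_i\|\|w_i-\bar w_i\|\le\sum_j\phi_{ij}.$$
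Let $g_i=\bar u_i^TT_i\bar w_i-\mathbb E(\bar u_i^TT_i\bar w_i\mid T_i)$. Since $\mathbb E(u_i^TT_iw_i\mid T_i)=c\operatorname{Tr}T_i$, the average in the lemma is at most
$$\frac1{np}\sum_i|g_i|+\frac1{np}\sum_{i,j}(\phi_{ij}+\mathbb E\phi_{ij}).$$
By Jensen's inequality and the bounded case, applied conditionally on $T_i$, the first term has fourth moment $O(p^{-2})$. This is summable, so the term tends to $0$. By the strong law, the second term has upper limit at most $2\mathbb E\phi_{11}$. (To make the index rectangles nested, enlarge $n(p)$ to $\max_{q\le p}n(q)\sim n(p)$.) Now let $L\to\infty$ and then $\delta\to0$ along sequences.

For the last assertion, put $q=2+\eta/2$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|p^{-1}\sum_j(\phi_{1j}-\mathbb E\phi_{1j})|^q=O(p^{-q/2})$, which is summable and replaces the strong law. Also $\mathbb E\phi_{1j}=O(\delta+\delta^{-1}L^{-\eta})$ uniformly, so the proof ends in the same way. ∎

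### S.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Drop the index $k$. Let $x_i=\Sigma^{1/2}z_i$ be the $i$th observation, and let $G_{(i)}=(\hat\Sigma-x_ix_i^T/n+\lambda I_p)^{-1}$. The leverages $h_i=x_i^TGx_i/n$ are the diagonal entries of $XGX^T/n$, whose eigenvalues lie in $[0,1]$. Hence
$$0\le h_i\le1,\qquad \frac1n\sum_i(1-h_i)=\lambda\hat v.$$

The difference $G_{(i)}-G=G_{(i)}x_ix_i^TG/n$ has rank at most one. Its norm is at most $1/\lambda$, because both resolvents lie between $0$ and $I_p/\lambda$. Applying it to $x_i$ gives the leave-one-out formula $Gx_i=(1-h_i)G_{(i)}x_i$. Since $I_p-\lambda G=G\hat\Sigma=n^{-1}\sum_iGx_ix_i^T$, we obtain the exact identity
$$\tau(T)-\lambda\tau(TG)-\lambda\hat v\,\tau(\Sigma TG)=\frac1{np}\sum_i(1-h_i)\big\{x_i^TTG_{(i)}x_i-\operatorname{Tr}(\Sigma TG)\big\}.$$
By the rank one bound, its absolute value is at most
$$\frac1{np}\sum_i\big|x_i^TTG_{(i)}x_i-\operatorname{Tr}(\Sigma TG_{(i)})\big|+\frac{b\|T\|}{\lambda p}.$$
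This tends to $0$ by Lemma S1, with $u_i=w_i=z_i$ and $T_i=\Sigma^{1/2}TG_{(i)}\Sigma^{1/2}$. ∎

All the normalized traces in Lemma 1 are bounded, so $\hat v_k$ may be replaced by $v_k$. Taking $T=I_p$ and using (3) gives
$$\tau(\Sigma G_k)\to\frac{1-\lambda_km_k}{\lambda_kv_k}=\theta_k.\tag{7}$$

*Proof of Lemma 2.* Transposition shows that $E_{kl}=E_{lk}$ and $P_{kl}=P_{lk}$. Lemma 1 for study $k$ with $T=G_l$, and for study $l$ with $T=G_k$, therefore gives (5). If $v_k\ne v_l$, solving (5) gives (4).

If $v_k=v_l$, then (5) forces $\lambda_km_k=\lambda_lm_l$. Let $P_{kl}(\mu)$ be the trace obtained by changing the penalty of study $l$ to $\mu\neq\lambda_l$. The function $v_l(\cdot)$ is strictly increasing, so $v_l(-\mu)\ne v_k$, and the case already proved gives
$$P_{kl}(\mu)\to\frac{\mu\,m_l(-\mu)-\lambda_lm_l(-\lambda_l)}{\lambda_k\mu\,\{v_l(-\lambda_l)-v_l(-\mu)\}}.$$
As $\mu\to\lambda_l$, the right side tends to $(m_l-\lambda_lm_l')/(\lambda_k\lambda_lv_l')$. Moreover, for every $p$,
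$$|P_{kl}(\mu)-P_{kl}|\le\frac{b\,|\mu-\lambda_l|}{\lambda_k\lambda_l\mu}.$$
Letting $\mu\to\lambda_l$ along a sequence proves that $P_{kl}\to\mathcal P_{kl}$. The first relation of (5) then gives $E_{kl}\to\mathcal E_{kl}$.

Case 1 is (4) with (3) substituted, and case 3 is (4) over a common denominator. In case 2 we have $E_{kl}=P_{kl}$, so (5) gives $\lambda_k(1+v_k)\mathcal E_{kl}=m_l$, while (7) gives $\lambda_k(1+v_k)m_k=1$. ∎

### S.3 Proof of Theorem 1

Let $T$ be a bounded matrix depending only on the designs. Lemma S1 with $n=1$ gives
$$\beta_k^TT\beta_l-c_{kl}\,\tau(T)\to0.\tag{8}$$
This is the only use of Assumption 2. After averaging over the coefficients, the left side of (8) is exactly zero by Assumption 1.

By (8), $\|\beta_K\|^2\to\alpha_K^2\sigma_K^2$ and
$$V_k=c_{kK}\{1-\lambda_k\tau(G_k)\}+o(1),$$
$$A_{kl}=c_{kl}\{1-\lambda_k\tau(G_k)-\lambda_l\tau(G_l)+\lambda_k\lambda_l\tau(G_kG_l)\}+o(1).$$
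The limits of $V$, $A$ and $R$ now follow from (2) and Lemma 2.

The matrix $\mathcal A$ is positive semidefinite because $A$ is. Also
$$\mathcal R_{kk}=\sigma_k^2\gamma_k\int\frac{t}{(t+\lambda_k)^2}\,d\nu_k(t)$$
is positive unless $\nu_k=\delta_0$. That would give $\lambda_km_k=1$, which contradicts (7), since $\tau(\Sigma G_k)\ge a\,\tau(G_k)\to am_k>0$. Hence $\mathcal A+\mathcal R$ is positive definite. The limits of the weights and risks follow from (1) and the continuity of matrix inversion. ∎

### S.4 Proof of Theorem 2

As a function of $\lambda_k>0$, the trace $\tau(\Sigma G_k)$ is convex, with derivative $-\tau(\Sigma G_k^2)$. Almost surely, (7) holds at all positive rational penalties, and the limit $\theta_k$ is differentiable in $\lambda_k$ with derivative $-\kappa_k$. The derivative of a convex function lies between its difference quotients on the left and on the right, so $\tau(\Sigma G_k^2)\to\kappa_k$ at every penalty.

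Since $\tau(\Sigma)=1$, relation (8) gives $\beta_K^T\Sigma\beta_K\to\alpha_K^2\sigma_K^2$ and
$$D_k=c_{kK}\{1-\lambda_k\tau(\Sigma G_k)\}+o(1),$$
$$C_{kl}=c_{kl}\{1-\lambda_k\tau(\Sigma G_k)-\lambda_l\tau(\Sigma G_l)+\lambda_k\lambda_l\tau(\Sigma G_kG_l)\}+o(1).$$
Together with (7) and Lemma 2, this gives the limits of $D$, $C$ and $F$. The matrix $\mathcal C$ is positive semidefinite, and $\mathcal F_{kk}\ge a\mathcal R_{kk}>0$. The remaining claims follow from (6) as before. ∎

### S.5 Existence of the limiting spectral law

The proof of Lemma 1 did not use the Marchenko–Pastur theorem, and we now deduce that theorem from it. Drop the index $k$ and fix $\lambda>0$. By the intermediate value theorem there is $x\in(0,1]$ with
$$x=1-\gamma+\gamma\lambda y,\qquad y:=\int\frac{dH(t)}{xt+\lambda}.$$
Take $T=(x\Sigma+\lambda I_p)^{-1}$. Then
$$\tau(T)\to y,\qquad \lambda\tau(TG)=\tau(G)-x\,\tau(\Sigma TG),\qquad \lambda\hat v-x=\gamma\lambda\{\tau(G)-y\}+o(1).$$
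Substituting these in Lemma 1 gives
$$\{\tau(G)-y\}\{1+\gamma\lambda\,\tau(\Sigma TG)\}\to0.$$
Both $\Sigma T$ and $G$ are positive semidefinite, so the second factor is at least $1$. Thus $\tau(G)\to y=y(\lambda)$, almost surely for all rational $\lambda>0$ at once.

On this event, every vague subsequential limit $\nu$ of the spectral distributions satisfies $\int(t+\lambda)^{-1}d\nu(t)=y(\lambda)$ for these $\lambda$. By analyticity and Stieltjes inversion, these values determine $\nu$. Its mass is $\lim_{\lambda\to\infty}\lambda y(\lambda)=1$, because $1/(b+\lambda)\le y(\lambda)\le1/\lambda$. The spectral distributions therefore converge weakly to a nonrandom probability law. ∎
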